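# The Price of Rare Errors in Reinforcement Learning with Aggregated States

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Q-learning with $M$ aggregate states loses $O(\epsilon)$ per period if the aggregation represents every optimal state-action value to within $\epsilon$. We determine how far this uniform requirement can be weakened. We construct Markov decision processes in which, under any policy and at any stage, the aggregation errs with probability only $O(\log K/M)$, yet every algorithm forfeits half of the optimal return over $K$ episodes. The construction also shows that an error of $\epsilon$ in $L^p$ under every policy forces a per-period loss of $M^{1/p-o(1)}\epsilon$, unless $K$ is exponential in a power of $M$. The exponent is sharp for every $p\ge1$: with horizon $H$, Q-learning with a recency bonus has regret $\tilde O(\sqrt{H^5MK})+O(M^{1/p}\epsilon HK)$.

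## 1 Introduction

An aggregated state representation groups state-action pairs into $M$ cells and keeps one value for each cell. Dong, Van Roy and Zhou [3] proved that optimistic Q-learning with such a representation has regret $\tilde O(\sqrt{H^5MK}+\epsilon HK)$ under arbitrary transitions. The coefficient of $\epsilon$ is free of $M$. However, their $\epsilon$ is a maximum over all state-action pairs, so one badly placed pair makes the bound vacuous, however unlikely the agent is to meet it. In this paper we ask how unlikely an error must be before it stops mattering, and show that the threshold is $1/M$. Errors of size $\rho$ and probability $\eta$ cost about $\rho\min\{1,M\eta\}$ per affected period. In particular, the maximum error can be replaced by the root-mean-square error only at a price of $\sqrt M$, and by the mean error only at a price of $M$.

Other guarantees with a dimension-free error coefficient also measure error uniformly. They cover temporal-difference fixed points [13], policy gradient methods [11], agent states [4], and general function classes under coverability [2].

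Guarantees under average error are known when the representation also captures the dynamics. Agarwal et al. [1] average the within-cell discrepancies of rewards and transition probabilities. Li and Yang [9] bound moments of the error under every policy, as we do, but they require the Bellman backup of every bounded function to be approximable. We assume only that $Q^*$ is approximable. To our knowledge, no lower bound growing with $M$ was known for the error coefficient in this setting.

For general linear features, uniform error is amplified by about the square root of the dimension [5, 8, 14], and even an exactly linear $Q^*$ can be exponentially hard to learn [15, 16]. These constructions use exponentially many nearly orthogonal feature vectors, whereas an aggregation has only $M$ distinct ones. Simulating such vectors by random cells gives the exponent $1/(2p)$, which is half of the truth (Theorem 4). Our main construction borrows from [15, 16] the idea of a hidden shortcut that keeps $Q^*$ simple. Its new ingredient is a random audit of actions that may not be repeated. The audit keeps the aggregation exact at almost every stage, while preventing every policy from concentrating on the cells where it is not.

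## 2 Problem Formulation

We use the model of [3]. An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, horizon $H$, a fixed initial state $s_1$, transition kernels $P_h$, and deterministic rewards $R_h(s,a)\in[0,1]$. A policy $\pi$ consists of maps $\pi_h:\mathcal S\to\mathcal A$, and $\mathbb E^\pi$ is expectation over its trajectory. We write $V^\pi_h$, $V_h^*$ and $Q_h^*$ for the usual value functions, all zero at stage $H+1$. An algorithm that follows $\pi_k$ in episode $k$ has
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi_k}(s_1)\big).$$

An *aggregation* is a sequence of maps $\phi_h:\mathcal S\times\mathcal A\to[M]$, known to the agent. A *table* is a sequence of maps $\theta_h:[M]\to[0,H]$. Its error at state $s$ is
$$e_h(s)=\max_{a\in\mathcal A}\big|Q_h^*(s,a)-\theta_h(\phi_h(s,a))\big|.$$

**Definition 1.** Each condition below asks for one table that satisfies it for all stages $h$ and all policies $\pi$. The aggregation has

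- **(a)** *$L^p$ error $\epsilon$*, where $1\le p<\infty$, if $\mathbb E^\pi[e_h(s_h)^p]\le\epsilon^p$;
- **(b)** *$(\rho,\eta)$-errors on $\mathcal D\subseteq[H]$* if $e_h(s_h)\le\rho\,\mathbf 1\{h\in\mathcal D\}$ almost surely and $\mathbb P^\pi(e_h(s_h)>0)\le\eta$;
- **(c)** *tail error $(\lambda_1,\dots,\lambda_H)$* if $\mathbb E^\pi[(e_h(s_h)-\lambda_h)_+]\le\lambda_h/M$.

The agent knows the error parameters, but not the table, the rewards or the transitions.

Up to a factor of two, (c) says that the worst $1/M$ fraction of the errors has mean at most $\lambda_h$. Since $(z-\lambda)_+\le z^p/\lambda^{p-1}$ for $z\ge0$ and $\lambda>0$, condition (a) implies (c) with
$$\lambda_h=M^{1/p}\epsilon. \tag{1}$$
Condition (b) implies (c) with
$$\lambda_h=\rho\min\{1,M\eta\}\,\mathbf 1\{h\in\mathcal D\}. \tag{2}$$
An $\epsilon$-error aggregation in the sense of [3] satisfies (c) with $\lambda_h=\epsilon/2$, by taking the midpoint value of each cell.

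## 3 Algorithm

Our lower bound applies to all algorithms. To show that it is sharp, we modify the algorithm AQ-UCB of [3], which builds on [7]. Given $\delta\in(0,1)$ and $\lambda_1,\dots,\lambda_H\ge0$, set
$$\lambda_{H+1}=0,\qquad \iota=\log\frac{4HMK^2}{\delta},\qquad \beta=5\sqrt{H^3\iota},\qquad \alpha_i=\frac{H+1}{H+i}.$$

**Algorithm 1 (AQ-UCB with a recency bonus).** Initialize $\hat Q_h(m)=H$ and $N_h(m)=T_h(m)=0$. In each episode $k=1,\dots,K$, for $h=1,\dots,H$:

1. Take the first action $a_h$ that maximizes $\hat Q_h(\phi_h(s_h,a))$. Observe $r_h$ and $s_{h+1}$.
2. Let $m=\phi_h(s_h,a_h)$. Increase $N_h(m)$ by one and call the result $i$.
3. Let $u=(\lambda_h+\lambda_{h+1})\big(1+2(k-T_h(m))/M\big)$. Then set $T_h(m)=k$.
4. Let $\hat V=\min\{H,\max_a\hat Q_{h+1}(\phi_{h+1}(s_{h+1},a))\}$, or $\hat V=0$ if $h=H$.
5. Set $\hat Q_h(m)\leftarrow(1-\alpha_i)\hat Q_h(m)+\alpha_i\big(r_h+\hat V+\beta/\sqrt i+u\big)$.

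The main change is the bonus $u$, which grows with the time since the cell was last visited. All the samples of a seldom visited cell may be erroneous, so such a cell needs more optimism. Bonuses based on elapsed time go back to Sutton [12], and enlarging a bonus to cover an error budget is familiar from corruption-robust learning [10]. The memory requirement remains $O(HM)$.

## 4 Main Results

Throughout, let $d=\lceil\log_2(2K)\rceil$. Our main result is the following lower bound.

**Theorem 1.** *Let $H,K,M,t$ be positive integers with $12\max\{d,t\}\le M^{1/t}\le H$, and let $\rho,\eta\in(0,1]$. There is a family of MDPs with at most $M^{1/t}$ actions, sharing one aggregation into $M$ cells and one set of stages $\mathcal D$, such that the aggregation has $(\rho,\eta)$-errors on $\mathcal D$ in every member. Every algorithm satisfies, on some member,*
$$\mathbb E[\mathrm{Regret}(K)]\ \ge\ \frac K2V_1^*(s_1)\ \ge\ \rho\,\min\Big\{1,\frac{M\eta}{(24d)^t}\Big\}\,\max\Big\{\frac{|\mathcal D|}{2d},\frac{H}{M^{1/t}}\Big\}\,K.$$

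With $t=1$ and $\eta=24d/M$, the regret is at least $\rho|\mathcal D|K/(2d)$. By the next theorem, this is within $O(\log K)$ of what errors of size $\rho$ would cost if they occurred at every state of those stages.

**Theorem 2.** *If the aggregation has tail error $(\lambda_1,\dots,\lambda_H)$, then with probability at least $1-\delta$ Algorithm 1 satisfies*
$$\mathrm{Regret}(K)\le 92\sqrt{H^5MK\iota}+3H^2M+40K\sum_{h=1}^H\lambda_h .$$

By (2), the last term is $40\rho\min\{1,M\eta\}|\mathcal D|K$ under $(\rho,\eta)$-errors. For each fixed $t$, this matches Theorem 1 up to a power of $\log K$, for all $\rho$ and $\eta$. The two theorems also determine the price of average error.

**Corollary 3.** *Under $L^p$ error $\epsilon$, Algorithm 1 has regret $\tilde O(\sqrt{H^5MK})+40M^{1/p}\epsilon HK$ with high probability. Conversely, fix $\gamma\in(0,1]$ and let $M$ be sufficiently large. If $H\ge M^\gamma$, $K\le\exp(M^{\gamma^2/7})$ and $0<\epsilon\le M^{-1/p}$, then every algorithm has*
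$$\mathbb E[\mathrm{Regret}(K)]\ge M^{1/p-\gamma}\epsilon HK$$
*on some MDP whose aggregation has $M$ cells and $L^p$ error $\epsilon$.*

*Proof.* The upper bound follows from Theorem 2 and (1), since regret is at most $HK$ and $\min\{HK,H^2M\}\le\sqrt{H^3MK}$.

For the lower bound take $\eta=1/M$ and $\rho=M^{1/p}\epsilon$, which gives $L^p$ error $\epsilon$. Let $t=\lceil2/\gamma\rceil\le3/\gamma$. For large $M$ we have $24d\le M^{\gamma^2/6}$, and the hypotheses of Theorem 1 hold. Both $(24d)^t$ and $M^{1/t}$ are then at most $M^{\gamma/2}$. ∎

The obstacle is statistical. A policy that is greedy for the table loses at most $2\epsilon H$. One such policy belongs to a known list of $(M!)^H$ policies, obtained by ranking the cells at each stage. Exhaustive search therefore eventually achieves loss $O(\epsilon)$ per period, so some cap on $K$ is necessary. The cap in Corollary 3 exceeds every polynomial in $M$.

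Finally, it matters that the cells of [3] are sets of state-action pairs. Call an aggregation *state-only* if $\phi_h(s,a)=(\psi_h(s),a)$ for maps $\psi_h:\mathcal S\to\mathcal Z$ with $|\mathcal Z||\mathcal A|\le M$.

**Theorem 4.**

*(a) Let $M\ge8$, $H\ge d$ and $0<\epsilon\le M^{-1/(2p)}$. Every algorithm has expected regret at least $\frac1{4d}\big(\sqrt M/(3d)\big)^{1/p}\epsilon HK$ on some two-action MDP with a state-only aggregation of $L^p$ error $\epsilon$.*

*(b) If a state-only aggregation has $L^1$ error $\epsilon\in(0,1]$, then $\mathrm{poly}(H,M,1/\epsilon,\log(1/\delta))$ episodes suffice to find, with probability at least $1-\delta$, a policy with loss $O\big(\sqrt{M\log(2HM/\epsilon)}\,\epsilon H\big)$.*

Mean error is thus amplified by about $\sqrt M$ for state-only aggregations and by about $M$ for general ones. Theorem 4 adapts known techniques [5, 6] and is proved in Appendix C. We do not determine the exponent for state-only aggregations with $p>1$, or for general aggregations with a fixed number of actions.

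## 5 Proof Outline of Theorem 1

We describe the basic game for $t=1$ and $\rho=1$. Appendix A contains the complete proof.

### 5.1 Construction

There are $4n$ actions, of which $d\ll n$ form a hidden set $X$. The agent chooses $n+d$ distinct actions, one at a time. One of the first $n$ steps, selected uniformly at random, is *audited*, and the agent learns this only after acting. As soon as the agent has chosen all of $X$, the game ends. The reward is one, unless an audit has caught an action outside $X$.

### 5.2 Aggregation Error

During the first $n$ steps there is still time to choose all of $X$. Hence $Q^*$ does not depend on which actions have been used. Before the audit, an unused action $a$ has value $1-q\mathbf 1\{a\notin X\}$, where $q$ is the current audit probability. After an audit of action $y$, every action has value $\mathbf 1\{y\in X\}$. So $O(n)$ cells represent $Q^*$ exactly.

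In the last $d$ steps time may have run out, and the value $\mathbf 1\{y\in X\}$ can be wrong. It is wrong only if $y\in X$. Since actions cannot be repeated, even a policy that knows $X$ exposes at most $d$ elements of $X$ to the audit. It therefore meets an error with probability at most $d/n$.

### 5.3 Concluding the Proof

One play uses at most half of the actions, so it covers a random $X$ with probability at most $2^{-d}$. With probability at least $1/2$, none of $K$ plays succeeds. Using $t$ audits gives about $n^t$ cells and error probability at most $(d/n)^t$, without lengthening the game. Repeating the game along the horizon yields the loss per period.

## A Proof of Theorem 1

Set
$$n=\Big\lfloor \frac{M^{1/t}}{12}\Big\rfloor,\quad A=4n,\quad L=n+d+1,\quad B=\Big\lfloor\frac HL\Big\rfloor,\quad \kappa=\min\Big\{1,\frac{M\eta}{(24d)^t}\Big\}.$$
The hypotheses give $n\ge\max\{d,t\}$ and $n\ge M^{1/t}/24$. Also $L\le3n\le M^{1/t}/4\le H$, so
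$$B\ge H/(2L)\ge 2H/M^{1/t}. \tag{3}$$

### A.1 Construction

The action set is $[A]$. The states are a symbol $\bot$ and the pairs $(U,J)$ with $J\subseteq U\subseteq[A]$. Here $U$ records the used actions and $J$ the audited ones.

The first $BL$ stages form $B$ blocks. Any remaining stages are spent in $\bot$ with zero reward. Each block has its own hidden set $X\subseteq[A]$ of size $d$, and the family is indexed by these $B$ sets. Number the steps of a block $j=0,\dots,n+d$.

At step $0$ the state is $\bot$. Every action gives zero reward and leads to $(\emptyset,\emptyset)$ with probability $\kappa$, and to $\bot$ otherwise. For the rest of the block, $\bot$ is absorbing with zero reward.

Suppose the state at step $j\ge1$ is $(U,J)$. An action in $U$ is treated as the least element of $[A]\setminus U$ by the rewards, the transitions and the aggregation. We may therefore assume that the chosen action $a$ is outside $U$.

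- If $X\subseteq U\cup\{a\}$, the block is *completed*. The reward is $\rho\mathbf 1\{J\subseteq X\}$ and the next state is $\bot$.
- Otherwise the reward is zero. With probability $q_j(J)$ the step is audited and the next state is $(U\cup\{a\},J\cup\{a\})$. With the remaining probability the next state is $(U\cup\{a\},J)$.

The audit probability is
$$q_j(J)=\frac{t-|J|}{n-j+1}\quad\text{for } j\le n,\qquad q_j(J)=0\quad\text{for } j>n.$$
After step $n+d$ the state is reset to $\bot$ in all cases.

This audit rule is sequential sampling without replacement. It is equivalent to drawing a uniform $t$-subset $I\subseteq[n]$ in advance and auditing the steps in $I$. In particular, $|J|=t$ at steps $j>n$. At pairs $(U,J)$ whose sizes cannot occur at the given step, all definitions are arbitrary.

The aggregation is
$$\phi(\bot,a)=\bot,\qquad \phi((U,J),a)=\begin{cases}(J,a)&\text{if }|J|<t,\\ J&\text{if }|J|=t.\end{cases}$$
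It does not depend on the hidden sets. The number of cells is at most
$$1+\sum_{i=1}^tA^i+A^t\le3A^t\le(12n)^t\le M.$$
Let $\mathcal D$ consist of steps $n+1,\dots,n+d$ of all blocks, so that $|\mathcal D|=Bd$.

### A.2 Aggregation Error

Since the state is reset between blocks, later blocks add the same constant to all values in the current block. We omit this constant from both the values and the table.

**Lemma 5.** *For every reachable state $(U,J)$ at a step $1\le j\le n$, and every $a\notin U$,*
$$Q^*((U,J),a)=\rho\,\mathbf 1\{J\subseteq X\}\big(1-q_j(J)\mathbf 1\{a\notin X\}\big). \tag{4}$$
*Each block has optimal value $\kappa\rho$.*

*Proof.* We first show that $V^*(U,J)=\rho\mathbf 1\{J\subseteq X\}$ at reachable states of steps $1,\dots,n+1$. The set $J$ never shrinks and a block pays at most once, so this is an upper bound. Suppose $J\subseteq X$. Reachability implies $X\not\subseteq U$, and at least $d$ steps remain. Choosing the elements of $X\setminus U$ in turn preserves $J\subseteq X$ and completes the block. This attains the bound and gives the value $\kappa\rho$ at step $0$.

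Now let $j\le n$. If $a$ completes the block, then $a\in X$ and (4) equals the reward. Otherwise
$$Q^*((U,J),a)=(1-q_j(J))\,\rho\mathbf 1\{J\subseteq X\}+q_j(J)\,\rho\mathbf 1\{J\cup\{a\}\subseteq X\},$$
which is (4). ∎

Define the table as follows. Cell $\bot$ receives its exact value, cell $(J,a)$ receives the right side of (4), and cell $J$ receives $\rho\mathbf 1\{J\subseteq X\}$. Cells containing no reachable pair receive zero instead. With the omitted constant restored, all entries lie in $[0,H]$.

By Lemma 5, and because $q_j(J)=0$ when $|J|=t$, the error vanishes on reachable states at stages outside $\mathcal D$. At steps $j>n$ we have $0\le Q^*((U,J),a)\le\rho\mathbf 1\{J\subseteq X\}$. So the error there is at most $\rho$, and it vanishes unless the state is a pair $(U,J)$ with $J\subseteq X$.

**Lemma 6.** *Fix a policy, a step $j>n$ and a $t$-set $J$. The probability that the state at step $j$ has the form $(U,J)$ for some $U$ is at most $\kappa/\binom nt$.*

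*Proof.* Condition on the move to $(\emptyset,\emptyset)$ at step $0$. The trajectory within the block is then a function of $I$. It suffices to show that at most one value of $I$ leads to a state of the form $(U,J)$.

Suppose that $I\ne I'$ both do. Let $i$ be the least element of their symmetric difference, and assume $i\in I$. The two trajectories agree up to and including the action $a$ chosen at step $i$. Under $I$ this action is audited, so $a\in J$. Under $I'$ it is not audited and cannot be chosen again, so $a\notin J$. This is a contradiction. ∎

Summing over the $t$-subsets of $X$, the probability of an error at any given stage is at most
$$\kappa\binom dt\Big/\binom nt\le\kappa\Big(\frac dn\Big)^t\le\kappa\frac{(24d)^t}{M}\le\eta.$$
Thus the aggregation has $(\rho,\eta)$-errors on $\mathcal D$.

### A.3 Concluding the Proof

Draw the hidden sets independently and uniformly, and fix one block with hidden set $X$. Condition on the other hidden sets, on the algorithm's random seed, and on the step-$0$ outcomes and audit sets of all blocks in all episodes. The set $X$ remains uniform.

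Run the algorithm in a modified environment where this block is never completed. Let $U^k$ be the set of actions used in the block during episode $k$. These sets do not depend on $X$, and $|U^k|\le n+d\le A/2$. The true run agrees with the modified run until the block is first completed. Hence the conditional probability that it is ever completed is at most
$$\sum_{k=1}^K\mathbb P(X\subseteq U^k)\le K\binom{A/2}{d}\Big/\binom Ad\le K2^{-d}\le\frac12.$$

Let $C$ be the number of episodes in which step $0$ of this block leads to $(\emptyset,\emptyset)$. It is fixed by the conditioning and has mean $\kappa K$. The block pays at most $\rho C$ in total, and nothing if it is never completed. Its expected total payment is therefore at most $\kappa\rho K/2$.

By Lemma 5, $V_1^*(s_1)=\kappa\rho B$ in every member of the family. Summing over blocks, the expected regret averaged over the family is at least $\kappa\rho BK/2$, so some member has at least this regret. The theorem follows from $|\mathcal D|=Bd$ and (3). ∎

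## B Proof of Theorem 2

We follow the recursion of [3, 7]. The new step is Lemma 8. Let
$$\alpha_N^i=\alpha_i\prod_{l=i+1}^N(1-\alpha_l)\quad(1\le i\le N),\qquad \alpha_N^0=0.$$
For each $N\ge1$ these weights sum to one. They are nondecreasing in $i$, since $\alpha_N^{i+1}/\alpha_N^i=(H+i)/i$ for $1\le i<N$.

**Lemma 7 (Lemma 4.1 of [7]).** *For all $N\ge1$ and $i\ge1$:*

*(a) $1/\sqrt N\le\sum_{l=1}^N\alpha_N^l/\sqrt l\le2/\sqrt N$;*

*(b) $\max_l\alpha_N^l\le2H/N$ and $\sum_{l=1}^N(\alpha_N^l)^2\le2H/N$;*

*(c) $\sum_{l\ge i}\alpha_l^i=1+1/H$.*

Let $\theta$ be the table in Definition 1(c), and put $W_h(s)=\max_a\theta_h(\phi_h(s,a))$. Then $|W_h-V_h^*|\le e_h$. Write $s_h^k,a_h^k,r_h^k,m_h^k,u_h^k$ for the state, action, reward, cell and bonus at stage $h$ of episode $k$. Let $\hat Q_h^k$ be the estimate at the start of that episode, and let $\hat V_h^k(s)=\min\{H,\max_a\hat Q_h^k(\phi_h(s,a))\}$. Define
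$$\begin{aligned}
\chi_h^k&=\hat V_h^k(s_h^k)-W_h(s_h^k), & g_h^k&=W_h(s_h^k)-\theta_h(m_h^k),\\
Z_h^k&=(e_h(s_h^k)-\lambda_h)_+, & \xi_h^k&=r_h^k+V_{h+1}^*(s_{h+1}^k)-Q_h^*(s_h^k,a_h^k),\\
c_h&=\lambda_h+\lambda_{h+1}, & \zeta_h^k&=r_h^k+W_{h+1}(s_{h+1}^k)-\theta_h(m_h^k)-\xi_h^k .
\end{aligned}$$
All quantities at stage $H+1$ are zero. The definitions give
$$|\zeta_h^k|\le e_h(s_h^k)+e_{h+1}(s_{h+1}^k)\le\min\{2H,\ c_h+Z_h^k+Z_{h+1}^k\}. \tag{5}$$

### B.1 Optimism

For a stage $h$ and a cell $m$, let $k_1<k_2<\cdots$ be the episodes that visit it, and put $k_0=0$. The variables $\xi_h^{k_i}$, set to zero if the visit does not occur, are martingale differences bounded by $H$. By the Azuma–Hoeffding inequality and Lemma 7(b), except with probability $2HMKe^{-\iota}$,
$$\Big|\sum_{i=1}^N\alpha_N^i\xi_h^{k_i}\Big|\le2\sqrt{H^3\iota/N}\qquad\text{for all }h,\ m\text{ and }N\le K. \tag{6}$$

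Given the earlier episodes, $Z_h^k\in[0,H]$ has mean at most $\lambda_h/M$. Since $e^x\le1+2x$ on $[0,1]$, the conditional mean of $\exp(Z_h^k/H)$ is at most $\exp(2\lambda_h/(MH))$. By Markov's inequality, except with probability $HK^2e^{-\iota}$,
$$\sum_{k\in I}Z_h^k\le2|I|\lambda_h/M+H\iota\qquad\text{for all }h\text{ and all intervals }I\subseteq[K]. \tag{7}$$
Assume from now on that (6) and (7) hold.

**Lemma 8.** *If a cell is visited at least $N\ge1$ times at stage $h$, then*
$$\Big|\sum_{i=1}^N\alpha_N^i(\xi_h^{k_i}+\zeta_h^{k_i})\Big|\le\frac\beta{\sqrt N}+\sum_{i=1}^N\alpha_N^iu_h^{k_i}.$$

*Proof.* Put $y_i=|\zeta_h^{k_i}|-u_h^{k_i}$. By (5),
$$y_i\le Z_h^{k_i}+Z_{h+1}^{k_i}-2c_h(k_i-k_{i-1})/M.$$
Applying (7) to the interval $(k_{l-1},k_N]$ at stages $h$ and $h+1$ gives $\sum_{i=l}^Ny_i\le2H\iota$ for every $l\in[N]$. The weights are nondecreasing, so summation by parts yields
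$$\sum_{i=1}^N\alpha_N^iy_i=\sum_{l=1}^N(\alpha_N^l-\alpha_N^{l-1})\sum_{i=l}^Ny_i\le2H\iota\,\alpha_N^N\le\frac{4H^2\iota}{N}.$$
By (5), the same sum is at most $2H$. It is therefore at most the geometric mean of the two bounds, which is below $3\sqrt{H^3\iota/N}$. Adding (6) proves the lemma. ∎

Suppose cell $m$ was visited $N\ge1$ times at stage $h$ before episode $k$. Unrolling the update gives
$$\hat Q_h^k(m)-\theta_h(m)=\sum_{i=1}^N\alpha_N^i\Big(\chi_{h+1}^{k_i}+\xi_h^{k_i}+\zeta_h^{k_i}+\frac\beta{\sqrt i}+u_h^{k_i}\Big).$$
Lemmas 7(a) and 8 imply
$$\sum_{i=1}^N\alpha_N^i\chi_{h+1}^{k_i}\ \le\ \hat Q_h^k(m)-\theta_h(m)\ \le\ \sum_{i=1}^N\alpha_N^i\big(\chi_{h+1}^{k_i}+2u_h^{k_i}\big)+\frac{3\beta}{\sqrt N}. \tag{8}$$
Unvisited cells have estimate $H\ge\theta_h(m)$, and $W_h\le H$. Backward induction on $h$ with the left inequality therefore gives $\hat Q_h^k\ge\theta_h$ and $\chi_h^k\ge0$ for all $h$ and $k$.

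### B.2 Upper Bound for On-Policy Errors

Actions are greedy, so $\chi_h^k+g_h^k\le\hat Q_h^k(m_h^k)-\theta_h(m_h^k)$. Sum this over $k$ and use the right inequality of (8).

First visits contribute at most $HM$. By Cauchy–Schwarz, the terms $3\beta/\sqrt N$ contribute at most $6\beta\sqrt{MK}$. By Lemma 7(c), each nonnegative term $\chi_{h+1}^k+2u_h^k$ receives total weight at most $\omega=1+1/H$. The waiting times of any one cell add up to at most $K$, so $\sum_ku_h^k\le3c_hK$. Hence
$$\sum_k\chi_h^k+\sum_kg_h^k\le\omega\sum_k\chi_{h+1}^k+HM+6\beta\sqrt{MK}+6\omega c_hK.$$

Multiply by $\omega^{h-1}$ and sum over $h$. The $\chi$ terms telescope, $g_h^k\ge0$, and $\omega^H\le3$. With $\Lambda=\sum_h\lambda_h$, we obtain
$$\sum_{h,k}g_h^k\le3H^2M+90\sqrt{H^5MK\iota}+36\Lambda K. \tag{9}$$

### B.3 Concluding the Proof

Definition 1(c) gives $\mathbb E^\pi[e_h(s_h)]\le2\lambda_h$. Therefore
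$$V_1^*(s_1)-V_1^{\pi_k}(s_1)=\mathbb E^{\pi_k}\sum_h\big(V_h^*(s_h)-Q_h^*(s_h,a_h)\big)\le\mathbb E\Big[\sum_hg_h^k\,\Big|\,\text{earlier episodes}\Big]+4\Lambda.$$
Each $\sum_hg_h^k$ lies in $[0,H^2]$. By Azuma–Hoeffding, except with probability $e^{-\iota}$, the sum of these conditional means exceeds $\sum_{h,k}g_h^k$ by at most $H^2\sqrt{2K\iota}$. Together with (9), this gives the stated bound. The total failure probability is at most $(2HMK+HK^2+1)e^{-\iota}\le\delta$. ∎

## C Proof of Theorem 4

### C.1 Lower Bound

We use the binary tree of [5], with polynomial fingerprints in place of nearly orthogonal features. By Bertrand's postulate there is a prime $\ell$ with $\sqrt M/3\le\ell\le\sqrt{M/2}$. Put $\rho=\epsilon(\ell/d)^{1/p}\le1$. Use $\lfloor H/d\rfloor$ blocks of $d$ steps, each with a hidden word $w\in\{0,1\}^d$. Leftover stages have zero reward.

The state at step $j$ is $(v,x)$. Here $v\in\{0,1\}^{j-1}$ lists the actions taken so far in the block, and $x\in\mathbb F_\ell$ is drawn afresh and uniformly, except that $x=0$ at step $1$. The last step pays $\rho$ if the $d$ actions spell $w$, and all other rewards are zero. Let
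$$F_v(x)=\sum_iv_ix^{i-1},\qquad \psi(v,x)=(x,F_v(x)).$$
This uses $2\ell^2\le M$ cells.

Omitting the value of later blocks, $Q^*((v,x),a)=\rho\mathbf 1\{v=w_{<j},\,a=w_j\}$. Give cell $((x,y),a)$ the value $\rho\mathbf 1\{y=F_{w_{<j}}(x),\,a=w_j\}$. An error requires that $v\ne w_{<j}$ and that $x$ be a root of $F_v-F_{w_{<j}}$, a nonzero polynomial of degree less than $d$. This has probability at most $d/\ell$, so the aggregation has $L^p$ error $\epsilon$.

A fixed sequence of actions spells a uniform $w$ with probability $2^{-d}$. The argument of Section A.3 gives expected regret at least $\rho\lfloor H/d\rfloor K/2\ge\rho HK/(4d)$. ∎

### C.2 Upper Bound

We use the elimination method of [6]. Let $\mathcal F$ be the set of tables with entries in $\epsilon\mathbb Z\cap[0,H]$, so that $\log|\mathcal F|\le HM\log(1+H/\epsilon)$. Write $z_h=\psi_h(s_h)$. For $f\in\mathcal F$, let $W_h^f(z)=\max_af_h(z,a)$ and $W_{H+1}^f=0$, and define
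$$\mathcal E_h(\pi,f)=\mathbb E^\pi\big[f_h(z_h,a_h)-r_h-W_{h+1}^f(z_{h+1})\big].$$
Rounding $\theta$ down gives a table $f^\circ\in\mathcal F$ with $L^1$ error $2\epsilon$. Hence $|\mathcal E_h(\pi,f^\circ)|\le4\epsilon$ for all $\pi$ and $h$, and $W_1^{f^\circ}(z_1)\ge V_1^*(s_1)-2\epsilon$.

Let $N$ be the least positive integer with $2^N\ge(1+2NH^2/\epsilon^2)^{2M}$. Then $N=O(M\log(2HM/\epsilon))$. Repeat the following round at most $HN$ times.

1. Choose a surviving $f$ that maximizes $W_1^f(z_1)$, and let $\pi$ be greedy for $f$.
2. Run $\pi$ to estimate $\mathcal E_h(\pi,f')$ within $\epsilon$, for all $h$ and all $f'\in\mathcal F$.
3. If all the estimates for $f$ are at most $15\sqrt N\epsilon$, return $\pi$. Otherwise delete every $f'$ that has an estimate of absolute value above $5\epsilon$.

By Hoeffding's inequality, $O(H^2\epsilon^{-2}\log(2H^2N|\mathcal F|/\delta))$ episodes per round make all estimates accurate with probability at least $1-\delta$. On this event $f^\circ$ is never deleted. Since $W_1^f(z_1)-V_1^\pi(s_1)=\sum_h\mathcal E_h(\pi,f)$, a returned policy has loss at most
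$$2\epsilon+H(15\sqrt N+1)\epsilon\le18\sqrt N\epsilon H.$$

It remains to show that a policy is returned. We can write
$$\mathcal E_h(\pi,f)-\mathcal E_h(\pi,f^\circ)=\langle x(\pi),y(f)\rangle$$
in $\mathbb R^{2M}$, padding with zeros if needed. Here $x(\pi)$ lists the laws of $(z_h,a_h)$ and $z_{h+1}$, and $y(f)=(f_h-f_h^\circ,\,W_{h+1}^{f^\circ}-W_{h+1}^f)$. Thus $\|x(\pi)\|^2\le2$ and $\|y(f)\|^2\le2MH^2$.

Suppose $N$ rounds fail the test at the same stage $h$, and let $x_j,y_j$ be their vectors in order. Survival gives $|\langle x_i,y_j\rangle|\le10\epsilon$ for $i<j$, and failure gives $\langle x_j,y_j\rangle>10\sqrt N\epsilon$. Put
$$\Sigma_j=\frac{\epsilon^2}{2MH^2}\,\mathrm{Id}+\sum_{i<j}x_ix_i^\top.$$
Then $y_j^\top\Sigma_jy_j\le100N\epsilon^2$, so Cauchy–Schwarz gives $x_j^\top\Sigma_j^{-1}x_j>1$. Hence $\det\Sigma_{j+1}>2\det\Sigma_j$. Bounding the determinant by the trace,
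$$2^N<\frac{\det\Sigma_{N+1}}{\det\Sigma_1}\le\Big(1+\frac{2NH^2}{\epsilon^2}\Big)^{2M},$$
which contradicts the choice of $N$. So at most $H(N-1)$ rounds fail, and a policy is returned. ∎
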